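# A Short Proof of the $O(\sqrt nL)$-Iteration Complexity of the Fang–Yu Predictor-Corrector Algorithm for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the main result of Fang and Yu on their predictor-corrector algorithm for the monotone linear complementarity problem (LCP). From any strictly feasible point in the neighborhood $\rho(1/4)$ of the central path, the iterates remain in $\rho(1/4)$, and the mean duality gap falls from $\mu^0$ to $\varepsilon<\mu^0$ within $\lceil16\sqrt n\ln(\mu^0/\varepsilon)\rceil$ iterations. The algorithm and its parameters are unchanged, and every $n\ge1$ is covered. The proof treats the predictor as a small perturbation and needs only one elementary lemma. It also shows that the bound has the correct order for this algorithm, and that the reduction factor $1-1.168/\sqrt n$ announced by Fang and Yu does not hold.

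## 1. Introduction

The modern theory of interior-point methods began with Karmarkar's algorithm [1] for linear programming (LP). Kojima et al. [2] soon gave a polynomial path-following method for monotone LCP. The predictor-corrector method of Mizuno, Todd, and Ye (MTY) [3], extended to LCP in [4, 5], takes $O(\sqrt nL)$ iterations. Its analysis uses two neighborhoods of the central path: the predictor moves from $\rho(1/4)$ into $\rho(1/2)$, and the corrector returns to $\rho(1/4)$.

In 2011, Fang and Yu [6] introduced a variant, called IPCIP, whose corrector also lowers the duality gap. Their main result [6, Theorems 3.8 and 3.9] says that, for monotone LCP and a starting point in $\rho(1/4)$, IPCIP stays in $\rho(1/4)$ and takes $O(\sqrt nL)$ iterations. Their argument, the only one known to us for this algorithm, follows the MTY pattern. It uses five lemmas, two continuity arguments, and the derivative of a rational function that bounds the proximity along the corrector step. Two of its inequalities are invalid (Remark 3.5).

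Short analyses are available for methods that take one Newton step per iteration. Examples are those of Mehlhorn and Saxena [7] and Lee and Vempala [8] for LP, and that of Ma et al. [9, Section 4.2], who use a modified Newton direction for sufficient LCP. These concern other algorithms and do not give the theorem of [6].

This paper reduces IPCIP to an analysis of the one-step kind. Its predictor steplength, although defined adaptively, always equals $1/(8\sqrt n)$. The predictor moves the vector of products $x_iy_i$ by at most one twelfth of the mean gap. An iteration is therefore a single Newton step toward the central path from a slightly perturbed point, and that step can be estimated directly from the previous iterate. No second neighborhood, intermediate duality gap, continuity argument, or differentiation is needed. The $\sqrt2/4$ product inequality that [6] quotes from [3] is not needed either.

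Our one lemma is a standard Newton estimate, proved here in full. Following the vector of products is the viewpoint of Mizuno [10] and Jansen et al. [11]. Positivity is obtained from relative changes as in [8, Lemmas 6 and 7], and an $\ell_1$ estimate of the Newton error also appears in an argument of Karrenbauer reported in [7]. The contribution of this paper is the reduction just described.

Section 2 states the algorithm, Section 3 contains the proof, and Section 4 gives two examples.

## 2. Description of the Algorithm

Let $n\ge1$ and $h\in R^n$. Throughout, $M\in R^{n\times n}$ satisfies $z^TMz\ge0$ for all $z$, and need not be symmetric. The monotone LCP asks for $x,y\ge0$ with $y=Mx+h$ and $x^Ty=0$.

Products and quotients of vectors are componentwise, and $e=(1,\dots,1)^T$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm, so $\|\cdot\|\le\|\cdot\|_1$. With $\mu=x^Ty/n$, put
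$$
S^+=\{(x,y): y=Mx+h,\ x>0,\ y>0\},\qquad
\rho(\beta)=\{(x,y)\in S^+:\|xy-\mu e\|\le\beta\mu\}.
$$
Since $xy-\mu e$ is orthogonal to $e$, every real $t$ satisfies
$$
\|xy-te\|^2=\|xy-\mu e\|^2+n(\mu-t)^2. \tag{2.1}
$$
The *Newton system at $(x,y)$ with right-hand side $g$* is
$$
\Delta y=M\Delta x,\qquad y\,\Delta x+x\,\Delta y=g. \tag{2.2}
$$

### 2.1. Main Steps of the Algorithm

The algorithm of [6] uses the constants
$$
q=\frac1{8\sqrt n},\qquad r=1-\frac1{4\sqrt{2n}}.
$$

*Step 0.* The input is a point $(x^0,y^0)\in\rho(1/4)$ and a tolerance $\varepsilon>0$. Start with $k=0$.

*Step 1.* Terminate if $\mu^k=(x^k)^Ty^k/n$ is at most $\varepsilon$.

*Step 2.* Let $(\Delta x^p,\Delta y^p)$ solve (2.2) at $(x^k,y^k)$ with right-hand side $\frac23\mu^ke-x^ky^k$.

*Step 3.* Move to $(\hat x^k,\hat y^k)=(x^k,y^k)+Q^k(\Delta x^p,\Delta y^p)$, where
$$
Q^k=\min\left\{q,\ \sqrt{\frac{\mu^k}{8\|\Delta x^p\Delta y^p\|}}\right\}.
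$$
The second entry is read as $+\infty$ if its denominator vanishes.

*Step 4.* Let $(\Delta x^c,\Delta y^c)$ solve (2.2) at $(\hat x^k,\hat y^k)$ with right-hand side $r(1-Q^k)\mu^ke-\hat x^k\hat y^k$.

*Step 5.* Move to $(x^{k+1},y^{k+1})=(\hat x^k,\hat y^k)+(\Delta x^c,\Delta y^c)$, increase $k$ by one, and repeat from Step 1.

We write $\tau=r(1-q)$. Then $\sqrt n(1-\tau)=\frac18+\frac{1-q}{4\sqrt2}$, and the last fraction lies between $\frac18$ and $\frac15$ because $0<q\le\frac18$. Hence
$$
\frac1{4\sqrt n}\le1-\tau\le\frac1{3\sqrt n}. \tag{2.3}
$$

## 3. Convergence and Complexity Analysis

**Lemma 3.1.** *Let $(x,y)\in S^+$, $xy\ge\frac23e$, and $\|g\|\le\frac12$. Then (2.2) has a unique solution, the point $(x+\Delta x,y+\Delta y)$ lies in $S^+$, and $d=\Delta x\Delta y$ satisfies*
$$
(x+\Delta x)(y+\Delta y)=xy+g+d,\qquad 0\le e^Td\le\|d\|_1\le\tfrac34\|g\|^2.
$$

*Proof.* The system reduces to $(\operatorname{diag}(y/x)+M)\Delta x=g/x$. This matrix has a positive definite quadratic form, so it is invertible. The product formula follows by expansion, and $e^Td=\Delta x^TM\Delta x\ge0$.

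Put $w=xy$, $u=\Delta x/x$, and $v=\Delta y/y$. Then $g=w(u+v)$ and $d=wuv$, so
$$
2\|d\|_1\le\sum_iw_i(u_i^2+v_i^2)=\sum_i\frac{g_i^2}{w_i}-2e^Td\le\frac32\|g\|^2. \tag{3.1}
$$
This bounds $\|d\|_1$. The right side is at most $\frac38$ and every $w_i\ge\frac23$, so (3.1) also gives $|u_i|,|v_i|<1$. Thus the new point is positive, and it is feasible because $\Delta y=M\Delta x$. □

**Theorem 3.2.** *For a monotone LCP with $n\ge1$, let $(x^k,y^k)\in\rho(1/4)$. Then Steps 2–5 are well defined, $Q^k=q$, the next iterate lies in $\rho(1/4)$, and*
$$
\tau\le\frac{\mu^{k+1}}{\mu^k}\le\tau+\frac3{16n}. \tag{3.2}
$$

*Proof.* Dividing $x^k$, $y^k$, and $h$ by $\sqrt{\mu^k}$ rescales the whole iteration and leaves $Q^k$ unchanged, so we may assume $\mu^k=1$. Put $w=x^ky^k$. Then $\|w-e\|\le\frac14$, and in particular $w\ge\frac34e$.

*Predictor.* The step $q(\Delta x^p,\Delta y^p)$ corresponds to the right-hand side $g=q(\frac23e-w)$. By (2.1),
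$$
\|g\|\le q\sqrt{\tfrac1{16}+\tfrac n9}\le\tfrac5{96}<\tfrac1{16}.
$$
Lemma 3.1 applies and gives $q^2\|\Delta x^p\Delta y^p\|\le\frac34\|g\|^2<\frac1{48}$. As this is below $\frac18$, Step 3 selects $Q^k=q$. By the same lemma, $(\hat x^k,\hat y^k)\in S^+$, and $\hat w=\hat x^k\hat y^k$ satisfies
$$
\|\hat w-w\|\le\tfrac1{16}+\tfrac1{48}=\tfrac1{12}. \tag{3.3}
$$

*Corrector.* The right-hand side in Step 4 is $\tau e-\hat w$. From (3.3), (2.1), and (2.3),
$$
\hat w\ge\left(\tfrac34-\tfrac1{12}\right)e=\tfrac23e,\qquad
\|\tau e-\hat w\|\le\|\tau e-w\|+\tfrac1{12}\le\sqrt{\tfrac1{16}+\tfrac19}+\tfrac1{12}=\tfrac12.
$$
Lemma 3.1 now gives $(x^{k+1},y^{k+1})\in S^+$ and
$$
x^{k+1}y^{k+1}=\tau e+d,\qquad 0\le e^Td\le\|d\|_1\le\tfrac3{16}. \tag{3.4}
$$
Averaging the components proves (3.2).

If $n=1$, then $\rho(1/4)=S^+$ and we are done. If $n\ge2$, then $\mu^{k+1}\ge\tau\ge1-\frac1{3\sqrt2}>\frac34$, and (2.1) yields
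$$
\|x^{k+1}y^{k+1}-\mu^{k+1}e\|\le\|x^{k+1}y^{k+1}-\tau e\|\le\tfrac3{16}<\tfrac14\mu^{k+1}.\qquad\square
$$

**Theorem 3.3.** *For a monotone LCP with $n\ge1$, let $(x^0,y^0)\in\rho(1/4)$ and $0<\varepsilon<\mu^0$. Then all iterates lie in $\rho(1/4)$, and*
$$
1-\frac1{3\sqrt n}\le\frac{\mu^{k+1}}{\mu^k}\le1-\frac1{16\sqrt n}. \tag{3.5}
$$
*The algorithm terminates after $K$ iterations, where*
$$
2\sqrt n\ln\frac{\mu^0}{\varepsilon}\le K\le\left\lceil16\sqrt n\ln\frac{\mu^0}{\varepsilon}\right\rceil.
$$
*In particular, $K=O(\sqrt nL)$ under the usual convention $\ln(\mu^0/\varepsilon)=O(L)$.*

*Proof.* By induction, Theorem 3.2 applies at every iteration. Inequalities (3.2) and (2.3), with $\frac3{16n}\le\frac3{16\sqrt n}$, give (3.5). Since $\exp(-3a/2)\le1-a\le\exp(-a)$ for $0\le a\le\frac13$,
$$
\exp\left(-\frac k{2\sqrt n}\right)\le\frac{\mu^k}{\mu^0}\le\exp\left(-\frac k{16\sqrt n}\right).
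$$
Both bounds on $K$ follow. □

This establishes Theorems 3.8 and 3.9 of [6]. The remaining observations are not needed for that purpose.

*Remark 3.4.* The same estimates give the following further properties discussed in [6].

(i) For $n\ge3$ we have $\frac3{16n}\le\frac1{8\sqrt n}$. Then (3.2) and (2.3) give $\mu^{k+1}\le(1-Q^k)\mu^k$, which is [6, Lemma 3.6].

(ii) Normalize $\mu^k=1$, and let $\hat\mu^k$ be the mean of $\hat w$. Lemma 3.1 gives $\hat\mu^k\ge1-q/3$, which exceeds $\mu^{k+1}$ by (3.5). So the corrector strictly lowers the gap for every $n\ge1$. Also $\|\hat w-\hat\mu^ke\|\le\|\hat w-e\|\le\frac13<\frac12\hat\mu^k$, so the predicted point lies in $\rho(1/2)$.

(iii) Monotonicity gives $(x^k-x^0)^T(y^k-y^0)\ge0$, and hence $(y^0)^Tx^k+(x^0)^Ty^k\le2n\mu^0$. If the stopping test is omitted, the iterates are therefore bounded, and every accumulation point solves the LCP.

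*Remark 3.5.* Two steps in the argument of [6] fail.

First, put $\bar\mu^k=(1-Q^k)\mu^k$. The proof of [6, Lemma 3.5] expands a squared norm and drops the cross term $2n(1-r)\bar\mu^k(\hat\mu^k-\bar\mu^k)$, which is positive. Substituting the triangle inequality is not enough to repair it. The resulting bound on the corrector error is $\frac{\sqrt2}2\left(\frac12+\frac1{4\sqrt2}\right)^2\bar\mu^k\approx0.32\,\bar\mu^k$, which is too large for that argument.

Second, the proof of [6, Theorem 3.9] uses a lower bound on the second entry of the minimum in Step 3 as a lower bound on the minimum itself. This produces the factor $1-1.168/\sqrt n$ of [6, Remark 3.10]. That factor is not part of the statement of their theorem, and by (3.5) no iteration achieves it.

## 4. Examples

**Example 1.** Let $M$ be skew-symmetric, $h=e-Me$, and $x^0=y^0=e$. In (3.4) we have $e^Td=(\Delta x^c)^TM\Delta x^c=0$, so $\mu^{k+1}=\tau\mu^k$ at every iteration. Thus the lower bound in (3.2) is attained in every dimension. For $n=100$, the exact factor is $\tau\approx0.970$, whereas $1-1.168/\sqrt n\approx0.883$.

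**Example 2.** Test Problem 2 of [6] has $n=5$. It is monotone, since the leading principal minors of $M+M^T$ are $14$, $220$, $1194$, $9644$, and $6582$. The starting point $x^0=1.5e$, $y^0=4e$ lies on the central path, with $\mu^0=6$. By (3.5), the mean gap after nine iterations is at least $6(5/6)^9>1$. The value $2.18\times10^{-7}$ reported in [6, Table 2] therefore cannot come from the algorithm as it is stated and analyzed there.

## 5. Conclusion

For monotone LCP and a starting point in $\rho(1/4)$, the IPCIP predictor has constant steplength and moves the vector of products by at most $\mu^k/12$. Two applications of one Newton estimate then show that the algorithm is well defined, stays in $\rho(1/4)$, and has $O(\sqrt nL)$-iteration complexity for every $n\ge1$. They also determine its reduction factor, which is $1-\frac{1+\sqrt2}{8\sqrt n}+O(1/n)$ by (3.2).
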